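# FedReckon: The Exact Time Complexity of Cross-Silo Federated Learning on Heterogeneous Client Devices Using a Forecasting Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in cross-silo federated learning differ in both data and speed. Li et al. (2024) proposed FedCompass for this setting and stated a convergence bound for smooth non-convex local losses. The best wall-clock guarantees in the literature depend on the mean step time in the stochastic term and on the slowest step time in the deterministic term. We improve both terms and determine the minimax time complexity up to universal constants, with no logarithmic gap, for every profile of client speeds and every allowed range of local steps. The upper bound is attained by FedReckon, which queries clients along a forecast of the global model and makes the errors of different time scales almost orthogonal. It needs neither bounded gradients nor bounded data heterogeneity. The matching lower bound holds for all randomized algorithms with arbitrary local steps. The gain over earlier guarantees can be linear in the number $m$ of clients. As one consequence, when the $i$-th slowest client has step time $m/i$, the optimal coefficient of the deterministic term is $\Theta(\sqrt{\log\log m})$, although the mean step time is $\Theta(\log m)$ and the largest is $m$.

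## 1 Introduction

In federated learning (FL), a server and $m\ge2$ clients minimize $F(w)=\frac1m\sum_{i=1}^mF_i(w)$, and only client $i$ can compute stochastic gradients of $F_i$. Cross-silo clients are reliable, but their hardware varies. Client $i$ needs time $\mathcal T_i$ per stochastic gradient. We number the clients from the slowest, $\mathcal T_1\ge\dots\ge\mathcal T_m>0$, and write $\bar{\mathcal T}$ for the mean.

FedCompass (Li et al., 2024) assigns between $Q_{\min}$ and $Q_{\max}$ local steps to each client so that updates arrive in groups. Its Theorem 1 and Corollary 1 state that, after $T$ global updates, the expected squared gradient norm is
$$
\mathcal O\Big(\frac{m(F^*+\sigma_l^2L)}{\sqrt T}+\frac{m\tau_{\max}^2L^2(\sigma_l^2+\sigma_g^2+M)}{T}\Big). \tag{1}
$$
Here $F^*$ is the initial gap, $L$ the smoothness constant of each $F_i$, $\sigma_l^2$ the noise variance, $\sigma_g^2$ the data heterogeneity, $M$ a bound on squared gradient norms, and $\tau_{\max}$ the staleness. The strongest comparable guarantee is that of Malenia SGD (Tyurin & Richtárik, 2023) and Ringleader ASGD (Maranjyan & Richtárik, 2025). With $Q_{\min}=1$, they reach $\mathbb E\|\nabla F\|^2\le\epsilon$ in time
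$$
\mathcal O\Big(\frac{LF^*\sigma_l^2}{m\epsilon^2}\,\bar{\mathcal T}+\frac{LF^*}{\epsilon}\,\mathcal T_1\Big). \tag{2}
$$

The bound (2) is optimal when only the average $F$ is assumed smooth. In this paper we find the optimum when every $F_i$ is $L$-smooth, as Li et al. assume. Our contributions are:

- An algorithm, FedReckon, that replaces $\bar{\mathcal T}$ and $\mathcal T_1$ in (2) by two explicit smaller quantities $\mathcal S$ and $\Lambda$, at the price of a start-up cost.
- A lower bound that matches every term, including the start-up cost, up to universal constants.
- The exact dependence on $Q_{\min}$, and on $\sigma_g$ whenever $\sigma_g^2\ge9\epsilon$.

## 2 Related Work

**Device Heterogeneity in Federated Learning.** Wang et al. (2020) showed that unequal numbers of local steps change the objective being minimized. This also affects FedCompass (Appendix D). Rescaled ASGD (Mahran et al., 2026) removes such bias with client-specific step sizes on harmonic periods and attains the first term of (2).

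**Asynchronous Federated Learning.** The analysis of FedCompass is close to that of FedBuff (Nguyen et al., 2022). Tyurin & Richtárik (2023) proved (2) and a matching lower bound for zero-respecting methods. Their hard local losses have smoothness constants as large as $mL$, so our result does not contradict theirs. Tyurin (2026) showed that gradient and Hessian similarity do not remove $\bar{\mathcal T}$ from strongly convex problems at high accuracy. One of our start-up terms is the non-convex analogue of that bound.

**Techniques.** Extrapolating the model to offset delay appears in Hakimi et al. (2019) and Kosson et al. (2020). Correcting a forecast by its delayed error is the predictor of Smith (1957), and our smoothing filter is the twicing of Tukey (1977). Treating summands at different rates recalls gradient sliding (Lan, 2016), and Dorn et al. (2026) use client-specific windows for drifting objectives. Lemma 2 is a standard Littlewood–Paley estimate.

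Our lower bound uses hidden chains and soft projection (Carmon et al., 2020), Bernoulli masking (Arjevani et al., 2023), and the causal view of parallel queries (Woodworth et al., 2018). Threshold gates also appear in Peng et al. (2026). We have not found the quantities $\mathcal S$ and $\Lambda$, Lemma 3, or the construction of Appendix C.3 in earlier work.

## 3 Proposed Method: FedReckon

We work in the following model. The server starts a *round* by sending an idle client $i$ a message and an integer $Q\in[Q_{\min},Q_{\max}]$. The client makes $Q$ stochastic gradient queries, at points that may depend on everything it has seen. Its reply arrives $Q\mathcal T_i$ later. Messages are unrestricted, and communication and server computation take no time. Algorithms may be randomized and know all problem constants.

This model contains FedCompass. With $Q_{\min}=1$ it is the fixed computation model behind (2).

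### 3.1 Reckon: Forecasting Scheduler

Time is divided into ticks of length $\delta$. The global model at tick $n$ is $w_n$, with $w_n=w_0$ for $n\le0$. Clients are sorted into *levels* $\mathcal C_j=\{i:2^j\le\mathcal T_i<2^{j+1}\}$, $j\in\mathbb Z$. For $i\in\mathcal C_j$ set
$$
E_i=2^{j+3}/\delta,\qquad R_i=Q_{\min}E_i,\qquad D_i=2R_i .
$$
Client $i$ samples an *audit stream* and a *forecast stream*,
$$
u^i_n=\nabla F_i(w_n),\qquad v^i_n=\nabla F_i(2w_{n-D_i}-w_{n-2D_i}).
$$
Its period $k$ consists of the ticks in $[kR_i,(k+1)R_i)$ and is divided into $Q_{\min}$ blocks of $E_i$ ticks. During period $k$, the client samples the audit stream on period $k-1$ and the forecast stream on period $k+1$.

To sample a stream on a block, it computes a stochastic gradient $G^0$ for the first tick and another, $G^1$, for a uniformly random tick $\tau$ of the block. The estimate for tick $n$ of the block is
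$$
G^0+E_i\,\mathbf 1[n=\tau]\,(G^1-G^0). \tag{3}
$$
We denote these estimates by $\hat u^i_n$ and $\hat v^i_n$.

### 3.2 FedReckon: Federated Learning with Reckon

Let $(\mathsf Bu)_n=u_{n-1}$, $\mathsf A_H=\frac1H\sum_{l=0}^{H-1}\mathsf B^l$, and $\mathsf K_H=1-(1-\mathsf A_H)^2$.

**Algorithm 1 (FedReckon).** The inputs are windows $H_i$, a step size $\eta$, a horizon $T$ and an integer $r\ge1$.

1. Replace each client $i<r$ by a virtual client with zero loss and step time $\mathcal T_r$. For $r=1$ nothing changes.
2. Run Reckon on each client $i$, using all its periods that start at tick $-2H_i-4R_i$ or later.
3. For $n=0,\dots,T-1$, set $w_{n+1}=w_n-\eta g_n$, where
$$
g=\frac1m\sum_{i=1}^m\mathsf K_{H_i}\big[\hat v^i+\mathsf B^{D_i}(\hat u^i-\hat v^i)\big]. \tag{4}
$$
4. Output $\hat w$ drawn uniformly from $w_0,\dots,w_{T-1}$.

Appendix A gives the parameters and checks that every estimate arrives in time.

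## 4 Convergence Analysis

Throughout, $c$ and $C$ are positive universal constants, and $F(w_0)-\inf F\le F^*$.

**Assumption 1.** *Lipschitz smoothness.* $\|\nabla F_i(w)-\nabla F_i(w')\|\le L\|w-w'\|$ for all $i,w,w'$.

**Assumption 2.** *Unbiased gradients.* Each query to client $i$ at $w$ uses a fresh sample and has mean $\nabla F_i(w)$.

**Assumption 3.** *Bounded variances.* Each query has variance at most $\sigma_l^2$, and $\|\nabla F_i(w)-\nabla F(w)\|\le\sigma_g$ for all $i,w$. The value $\sigma_g=\infty$ is allowed.

**Assumption 4.** *Fixed speeds.* Rounds follow the model of Section 3.

These are the assumptions of Li et al. (2024), with equal client weights as in their proof and without the gradient bound $M$.

Two effective step times govern the answer. The first is
$$
\mathcal S=\Big(\frac1m\sum_{i=1}^m\Big(\frac im\Big)^{1/3}\mathcal T_i^{2/3}\Big)^{3/2}.
$$
For the second, give level $j$ the weight $\omega_j=2^j|\mathcal C_j|/m$. Let $\Lambda$ be the largest number for which there exist $d\ge1$ and $4^{d-1}$ pairwise disjoint intervals $I\subset\mathbb Z$, each satisfying
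$$
|I|\le d\qquad\text{and}\qquad\sum_{j\in I}\omega_j^2\ge\Lambda^2 .
$$
Define
$$
t_1(\epsilon)=\frac{LF^*\sigma_l^2}{m\epsilon^2}\,\mathcal S+\frac{LF^*}{\epsilon}\,Q_{\min}\Lambda+\frac{\sigma_l^2}{m\epsilon}\,\bar{\mathcal T}+Q_{\min}\mathcal T_1 . \tag{5}
$$
For an integer $1\le r\le m/2$, let $t_r(\epsilon)$ be the same expression for the capped step times $\min\{\mathcal T_i,\mathcal T_r\}$.

**Theorem 1.** *Let $\epsilon>0$ and $1\le r\le m/2$, and suppose that $r=1$ or $(r-1)\sigma_g\le m\sqrt\epsilon$. Under Assumptions 1–4, FedReckon finishes within time $Ct_r(\epsilon)$ and achieves*
$$
\mathbb E\|\nabla F(\hat w)\|^2=\frac1T\sum_{n=0}^{T-1}\mathbb E\|\nabla F(w_n)\|^2\le C\epsilon .
$$

**Theorem 2.** *Let $0<\epsilon\le LF^*$, $1\le r\le m/2$ and $r\sigma_g\ge m\sqrt\epsilon$. For every randomized algorithm there is a finite-dimensional instance satisfying Assumptions 1–4 on which its output $\hat w$ at time $ct_r(\epsilon)$ has $\mathbb E\|\nabla F(\hat w)\|^2\ge c\epsilon$. The instance also satisfies $\|\nabla F_i\|^2\le LF^*+\sigma_g^2$ everywhere.*

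**Corollary 1.** *If $\sigma_g=\infty$ and $t\ge CQ_{\min}\mathcal T_1$, the minimax value of $\mathbb E\|\nabla F(\hat w)\|^2$ at time $t$ is $\Theta(\min\{LF^*,\mathcal R(t)\})$, where*
$$
\mathcal R(t)=\sqrt{\frac{LF^*\sigma_l^2\,\mathcal S}{mt}}+\frac{LF^*Q_{\min}\Lambda}{t}+\frac{\sigma_l^2\bar{\mathcal T}}{mt}.
$$

The proofs are in Appendix C. We note three consequences.

**Worst-Case Convergence.** By Lemma 1, $\mathcal S\le\bar{\mathcal T}$ and $\Lambda\le\bar{\mathcal T}\le\mathcal T_1$. For $Q_{\min}=1$ and $\epsilon\le LF^*$, the bound (5) is therefore never worse in order than (2).

In the single-group regime of (1), $T$ updates take time $\Omega(TQ_{\min}\mathcal T_1)$. In that time, even the crude estimates $\mathcal S,\Lambda,\bar{\mathcal T}\le\mathcal T_1$ give the error
$$
\mathcal O\Big(\sqrt{\frac{LF^*\sigma_l^2}{mQ_{\min}T}}+\frac{LF^*}{T}+\frac{\sigma_l^2}{mQ_{\min}T}\Big).
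$$
This decreases with $m$ and contains none of $\tau_{\max}$, $\sigma_g$ and $M$.

**Effect of Number of Local Steps.** The constraint $Q_{\min}$ multiplies only the two noise-free terms, and $Q_{\max}$ has no effect. No local update rule avoids this cost.

**Effect of Data Heterogeneity.** If $\epsilon\le\min\{LF^*,\sigma_g^2/9\}$, both theorems apply with $r=\max\{1,\lceil m\sqrt\epsilon/\sigma_g\rceil\}$. Up to constants, the only benefit of bounded heterogeneity is then that the slowest $\sqrt\epsilon/\sigma_g$ fraction of the clients can be ignored.

## 5 Examples

Table 1 compares the coefficients in (2) and (5), up to constants. The entries are derived in Appendix B.

| Step times | Stochastic term in (2): $\bar{\mathcal T}$ | Optimal: $\mathcal S$ | Deterministic term in (2): $\mathcal T_1$ | Optimal: $\Lambda$ |
|---|---|---|---|---|
| $\mathcal T_i=1$ | $1$ | $1$ | $1$ | $1$ |
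| $\mathcal T_i=m/i$ | $\log m$ | $1$ | $m$ | $\sqrt{\log\log m}$ |
| $\mathcal T_i=(m/i)^2$ | $m$ | $\log^{3/2}m$ | $m^2$ | $m$ |
| $\mathcal T_1=m^2$, others $1$ | $m$ | $1$ | $m^2$ | $m$ |

*Table 1: Effective step times for four speed profiles.*

Simpler summaries of the speeds give the wrong order. In the second row, $\Lambda$ lies strictly between $\max_i(i/m)\mathcal T_i=1$ and $\bar{\mathcal T}\asymp\log m$. In the third, $\mathcal S$ lies strictly between $\max_i(i/m)^2\mathcal T_i=1$ and $(\frac1m\sum_i\sqrt{\mathcal T_i})^2\asymp\log^2m$.

## 6 Conclusion

We have determined, up to universal constants, the time complexity of non-convex FL with smooth local losses and arbitrary fixed speeds. The results concern equal client weights, free communication and unrestricted dimension. We do not settle the nearly homogeneous regime $\sigma_g^2<9\epsilon$, or whether a gradient bound $M$ below $LF^*+\sigma_g^2$ helps. FedReckon stores a history of estimates for each client, and we have not evaluated it experimentally.

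## Appendix A: Detailed Implementation of FedReckon

Here and in Appendix C, $\mathcal T_i$ denotes the capped step time, so $\mathcal T_1=\dots=\mathcal T_r$. Let $\delta\le\mathcal T_mm^{-1/3}$ be a power of two, and set
$$
h_i=\frac{\mathcal T_i}{i^{1/3}}+\frac{\sigma_l^2}{m\epsilon}\min\Big\{\Big(\frac{m\mathcal T_i\mathcal S^2}{i}\Big)^{1/3},\ \bar{\mathcal T}\Big\},\qquad
\mathcal D=Q_{\min}\Lambda+\frac{\sigma_l^2\mathcal S}{m\epsilon}.
$$
Let $H_i$ be the power of two with $h_i\le H_i\delta<2h_i$. For a small universal $c_0$, set
$$
\eta=\frac{c_0\delta}{L\mathcal D},\qquad T=\Big\lceil\frac{LF^*\mathcal D}{\epsilon\delta}\Big\rceil .
$$

A period requires $4Q_{\min}$ gradients. These fit into four rounds of $Q_{\min}$ steps, because $4\mathcal T_i<E_i\delta\le8\mathcal T_i$. All points queried in period $k$ depend only on models $w_n$ with $n<kR_i$, so they are known when the period starts.

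When period $k$ ends, the server holds the forecast estimates for period $k+1$ and the audit estimates for period $k-1$. Since $D_i=2R_i$, these are the newest estimates that (4) needs during period $k+1$. The total time is at most
$$
\delta T+\delta\max_i(2H_i+4R_i)\le \frac{LF^*\mathcal D}{\epsilon}+C\Big(\frac{\sigma_l^2\bar{\mathcal T}}{m\epsilon}+Q_{\min}\mathcal T_1\Big)\le Ct_r(\epsilon). \tag{6}
$$

## Appendix B: Bounds on the Effective Step Times

**Lemma 1.** *Let $W=\max_j\omega_j$. Then*
$$
W\le\max_i\frac{i\mathcal T_i}{m}\le4W,\qquad W\le\Lambda\le\min\big\{\bar{\mathcal T},\,CW\sqrt{\log\log(4m)}\big\},\qquad \mathcal S\le\Big(\frac1m\sum_i\sqrt{\mathcal T_i}\Big)^2\le\bar{\mathcal T}.
$$

*Proof of Lemma 1.* The last client $i$ of a nonempty $\mathcal C_j$ has $i\mathcal T_i/m\ge\omega_j$. Conversely, any $i\in\mathcal C_j$ has $i/m\le\sum_{l\ge j}2^{-l}W<4W/\mathcal T_i$.

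Taking $d=1$ gives $\Lambda\ge W$, and $\Lambda\le\sum_j\omega_j\le\bar{\mathcal T}$. In a family attaining $\Lambda$, each interval contains a level with $\omega_j\ge W/\sqrt d$. Such a level satisfies $W/\sqrt d\le2^j\le mW$. Hence $4^{d-1}\le1+\log_2(m\sqrt d)$, so $d\le C\log\log(4m)$. Also $\Lambda^2\le dW^2$.

Finally, $\rho=\frac1m\sum_i\sqrt{\mathcal T_i}$ satisfies $(i/m)\sqrt{\mathcal T_i}\le\rho$ for every $i$. Therefore $\mathcal S^{2/3}\le\rho^{4/3}$, and $\rho^2\le\bar{\mathcal T}$ by Jensen's inequality. ∎

For $\mathcal T_i=m/i$, we have $\omega_j=\Theta(1)$ for $0\le j\le\log_2m$. Taking the largest $d$ with $d\,4^{d-1}\le\log_2m$ gives $\Lambda=\Omega(\sqrt{\log\log m})$, and Lemma 1 gives the reverse bound. In the other rows of Table 1, $W\asymp\bar{\mathcal T}$, which determines $\Lambda$. The remaining entries follow by direct summation.

## Appendix C: FedReckon Convergence Analysis

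### C.1 List of Notations

| Notation | Explanation |
|---|---|
| $\partial$ | the difference operator $1-\mathsf B$ |
| $\Vert u\Vert_2^2$ | $\sum_{n\in\mathbb Z}\Vert u_n\Vert^2$, for a sequence of vectors |
| $V^2$ | $\sum_{n=0}^{T-1}\Vert w_{n+1}-w_n\Vert^2$ |
| $\bar g$ | the sequence (4) with $u^i,v^i$ in place of $\hat u^i,\hat v^i$ |
| $F^\circ$ | $\frac1m\sum_{i\ge r}F_i$, the objective after Step 1 of Algorithm 1 |
| $\varpi$ | $\lvert1-e^{\mathrm i\theta}\rvert$, the modulus of the Fourier multiplier of $\partial$ |

For the analysis we set $w_n=w_T$ for $n>T$. All filters are causal, so $g_n$ and $\bar g_n$ are unchanged for $n<T$. Then $\|\partial w\|_2=V$, $\|\partial u^i\|_2\le LV$ and $\|\partial v^i\|_2\le3LV$. The other symbols of Appendix C.3 are local to it.

### C.2 Proof of Theorem 1

**Lemma 2.** *Let $n_j=n_*2^j$ be positive integers, for $j$ in a finite set, and let $\mathsf P_j$ be $\mathsf B^{n_j}$ or $\mathsf A_{n_j}$. For sequences $y,y^j$ with finitely many nonzero increments,*
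$$
\text{(a)}\ \ \sum_j\frac{\|(1-\mathsf P_j)^2y\|_2^2}{n_j^2}\le C\|\partial y\|_2^2,\qquad
\text{(b)}\ \ \Big\|\sum_j(1-\mathsf P_j)^2y^j\Big\|_2^2\le C\sum_jn_j^2\|\partial y^j\|_2^2 .
$$

*Proof of Lemma 2.* The polynomial $1-\mathsf P_j$ in $\mathsf B$ is divisible by $\partial$, and its multiplier has modulus at most $\min\{2,n_j\varpi\}$. So $(1-\mathsf P_j)^2y$ is obtained from $\partial y$ by a multiplier of modulus at most $n_j\phi(n_j\varpi)$, where $\phi(z)=\min\{z,4/z\}$. Summing two geometric series gives $\sum_j\phi(n_j\varpi)^2\le C$. Parseval's identity gives (a). Cauchy–Schwarz at each frequency, followed by Parseval's identity, gives (b). ∎

**Lemma 3.** *For each nonempty level $j$, let $D_*2^j$ be a positive integer and let $y^j$ be finitely supported. Suppose that*
$$
\sum_j\omega_j^{-2}\|y^j\|_2^2\le\beta^2,\qquad D_*2^j\|\partial y^j\|_2\le\omega_j\beta\quad\text{for all }j .
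$$
*Then $\big\|\sum_j(1-\mathsf B^{D_*2^j})y^j\big\|_2\le C\Lambda\beta$.*

*Proof of Lemma 3.* For $k\in\mathbb Z$, let $d_k$ be the least $d\ge0$ with $\sum_{j=k}^{k+d}\omega_j^2>2\Lambda^2$, or $\infty$ if there is none.

If $d_k=d$, one half of $[k,k+d]$ has at most $\lfloor d/2\rfloor+1$ elements and squared weight above $\Lambda^2$. For $k$ in a fixed residue class modulo $d+1$, these halves are disjoint. By maximality of $\Lambda$, there are fewer than $4^{\lfloor d/2\rfloor}\le2^d$ of them. Hence
$$
\sum_k4^{-d_k}\le\sum_{d\ge0}(d+1)2^{-d}=4. \tag{7}
$$

Let $\|\cdot\|_{(k)}$ be the norm of the part of a sequence at frequencies with $1\le D_*2^k\varpi<2$, so that $\sum_k\|y\|_{(k)}^2=\|y\|_2^2$. On this band, the multiplier of $1-\mathsf B^{D_*2^j}$ has modulus at most $2\min\{1,2^{j-k}\}$.

For the levels $j<k+d_k$ we have $\sum_j\min\{1,4^{j-k}\}\omega_j^2\le\Lambda^2/3+2\Lambda^2$. By Cauchy–Schwarz, their total contribution to the band norm is at most
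$$
C\Lambda\Big(\sum_j\omega_j^{-2}\|y^j\|_{(k)}^2\Big)^{1/2}.
$$
For the levels $j\ge k+d_k$ we use $\|y^j\|_{(k)}\le D_*2^k\|\partial y^j\|_2\le2^{k-j}\Lambda\beta$. Their total contribution is at most $4\Lambda\beta\,2^{-d_k}$. Square both bounds, sum over $k$, and apply (7). ∎

**Lemma 4.** *The sampling error satisfies*
$$
\sum_{n=0}^{T-1}\mathbb E\|g_n-\bar g_n\|^2\le\frac C{m^2}\sum_i\frac{E_i}{H_i}\big(T\sigma_l^2+E_i^2L^2\,\mathbb EV^2\big).
$$

*Proof of Lemma 4.* Consider a block $J$, with first tick $l_0$, of a stream $y\in\{u^i,v^i\}$. It can first enter (4) at tick $l_0$ if it is a forecast block, and at tick $l_0+D_i$ if it is an audit block. In both cases, all points of the stream on $J$ are determined by models before that tick. Each $w_n$ depends only on blocks that enter before tick $n$. Order all blocks by their tick of entry. Given the earlier blocks, the values $(y_l)_{l\in J}$ are fixed and the randomness of $J$ is fresh.

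Let $\zeta^0,\zeta^1$ be the noises in $G^0,G^1$. For deterministic scalars $c_l$, equation (3) gives
$$
\sum_{l\in J}c_l(\hat y_l-y_l)=\Big[E_ic_\tau(y_\tau-y_{l_0})-\sum_{l\in J}c_l(y_l-y_{l_0})\Big]+\Big(\sum_{l\in J}c_l-E_ic_\tau\Big)\zeta^0+E_ic_\tau\zeta^1 .
$$
The three terms have conditional mean zero and are orthogonal. Their total conditional second moment is at most
$$
E_i\sum_{l\in J}c_l^2\big(\|y_l-y_{l_0}\|^2+2\sigma_l^2\big).
$$
In particular, distinct blocks contribute orthogonal terms to $g_n-\bar g_n$.

In $g_n$, the coefficient $c_l$ is entry $n-l$ of the impulse response of $\frac1m\mathsf K_{H_i}\mathsf B^{D_i}$ or $\frac1m\mathsf K_{H_i}(1-\mathsf B^{D_i})$. Each response has squared $\ell_2$ norm at most $36/(m^2H_i)$. Now sum over blocks and over $n$, using $\sum_{l\in J}\|y_l-y_{l_0}\|^2\le E_i^2\sum_{l\in J}\|(\partial y)_l\|^2$ and $\|\partial y\|_2\le3LV$. ∎

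*Proof of Theorem 1.* The time bound is (6). The definitions of $h_i$ and $\mathcal S$ give
$$
\frac{\sigma_l^2}{m^2}\sum_i\frac{\mathcal T_i}{h_i}\le2\epsilon,\qquad
\frac1{m^2}\sum_i\Big(ih_i^2+\frac{\mathcal T_i^3}{h_i}\Big)\le\frac3{m^2}\sum_ii^{1/3}\mathcal T_i^2+2\Big(\frac{\sigma_l^2\mathcal S}{m\epsilon}\Big)^2\le C\mathcal D^2 . \tag{8}
$$
The last step uses $\mathcal T_i\le4m\Lambda/i$ from Lemma 1, and $\sum_i i^{-5/3}<\infty$.

Put $D_*=16Q_{\min}/\delta$, so that $D_i=D_*2^j$ for $i\in\mathcal C_j$. From (4),
$$
\nabla F^\circ(w)-\bar g=\underbrace{\frac1m\sum_i(1-\mathsf A_{H_i})^2u^i}_{P_1}+\underbrace{\sum_j(1-\mathsf B^{D_*2^j})y^j}_{P_2},\qquad y^j=\frac1m\sum_{i\in\mathcal C_j}\mathsf K_{H_i}(u^i-v^i).
$$

For $P_1$, let $m_H$ be the number of clients with window $H$. Their indices sum to at least $m_H^2/2$. Lemma 2(b) and (8) give
$$
\|P_1\|_2^2\le\frac{CL^2V^2}{m^2}\sum_HH^2m_H^2\le\frac{CL^2V^2}{m^2}\sum_iiH_i^2\le\frac{CL^2\mathcal D^2}{\delta^2}V^2 .
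$$

For $P_2$, each $\mathsf K_H$ has operator norm at most $3$. Assumption 1 therefore gives
$$
\|y^j\|_2\le3L\,2^{-j}\omega_j\|(1-\mathsf B^{D_*2^j})^2w\|_2,\qquad\|\partial y^j\|_2\le12L\,2^{-j}\omega_jV .
$$
By Lemma 2(a), Lemma 3 applies with $\beta=CLD_*V$. So $\|P_2\|_2\le CL\mathcal DV/\delta$.

Combining these bounds with Lemma 4 and (8),
$$
\sum_{n=0}^{T-1}\mathbb E\|g_n-\nabla F^\circ(w_n)\|^2\le CT\epsilon+\frac{CL^2\mathcal D^2}{\delta^2}\,\mathbb EV^2 . \tag{9}
$$
If $r=1$, then $F^\circ=F$. Otherwise $\|\nabla F^\circ-\nabla F\|\le\frac{r-1}m(\|\nabla F\|+\sigma_g)\le\frac12\|\nabla F\|+\sqrt\epsilon$. In both cases,
$$
\|g_n-\nabla F(w_n)\|^2\le\tfrac12\|\nabla F(w_n)\|^2+4\epsilon+4\|g_n-\nabla F^\circ(w_n)\|^2 .
$$

Since $\delta\le\mathcal T_m\le4\mathcal D$, we have $L\eta\le1/2$ for small $c_0$. Smoothness then gives
$$
F(w_{n+1})\le F(w_n)-\frac\eta2\|\nabla F(w_n)\|^2-\frac1{4\eta}\|w_{n+1}-w_n\|^2+\frac\eta2\|g_n-\nabla F(w_n)\|^2 .
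$$
Summing over $n$ and using (9),
$$
\frac\eta4\sum_{n=0}^{T-1}\mathbb E\|\nabla F(w_n)\|^2\le F^*+C\eta T\epsilon+\frac{Cc_0^2-1/4}{\eta}\,\mathbb EV^2 .
$$
The last term is nonpositive for small $c_0$, and $F^*/(\eta T)\le\epsilon/c_0$. ∎

### C.3 Proof of Theorem 2

Faster clients can imitate slower ones, so it suffices to treat the capped step times. Take $w_0=0$ and $N=\lceil LF^*/\epsilon\rceil$.

The hard instance has a public pointer $s$ and a hidden chain of $N$ *clock* variables. To advance the clock at $s$, an algorithm must know enough *key* variables near $s$, and only designated clients reveal these. Optional *lock* variables prevent those clients from working far ahead of the clock.

**Designs.** A *design* specifies the following.

- A clock group $\mathcal G_{\rm c}$ containing a fraction $P_{\rm c}\ge1/3$ of the clients.
- Pairwise disjoint holder groups $\mathcal G_j$, which may meet $\mathcal G_{\rm c}$. They have fractions $P_j\ge r/(16m)$ and amplitudes $b_j>0$ with $\sum_jb_j^2=1$.
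- A partition of the holders into sets $I_k$, one for each key $k$, and key lengths $\ell_k\ge1$. Write $k(j)$ for the key of $j$, and put $a_k^2=\sum_{j\in I_k}b_j^2$.
- In a *locked* design, a lock length $\lambda_j\in[1,N]$ for each holder.

Put $\varrho_j=\min\{\ell_{k(j)},b_j\lambda_j\}$ in a locked design and $\varrho_j=\ell_{k(j)}$ otherwise. We require
$$
b_j^2\le P_j\,a_{k(j)}\,\varrho_j . \tag{10}
$$

**The objective.** Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. The function $\vartheta(z)=\Gamma(z+1)-\Gamma(z)\ge0$ vanishes outside $(-3/4,1/2)$. Its integer translates sum to one, and at most two are nonzero at any point.

Fix a smooth, odd, nondecreasing $\chi$ that is eventually constant, with $\chi(z)=z$ on $[-1,1]$ and $|\chi|\le2$. Put $\bar\chi=2+\chi\ge0$. For $e\ge1$, let
$$
\Xi_e(z)=\int_0^z\Gamma(|z'|)\,\Gamma(e+1-z')\,dz' .
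$$
Then $\Xi_e=0$ on $[-1/4,1/4]$, $\Xi_e\le2e$, and $\chi'+\Xi_e'\ge1$ on $(-\infty,e]$.

The variables form *tracks* $\alpha$, each with an amplitude, a length and a height $(a_\alpha,\ell_\alpha,e_\alpha)$:

- The clock track has $(1,1,1)$ and variables $x_{{\rm c},n}$ for $1\le n\le N$. It also has constant entries, equal to $1$ for $n\le0$ and to $0$ for $n>N$.
- Key track $k$ has $(a_k,\ell_k,1)$.
- Lock track $j$, present only in locked designs, has $(b_j,\lambda_j,\lambda_j)$.

Key and lock tracks have variables $x_{\alpha,n}$ for $0\le n\le\lceil N/\ell_\alpha\rceil$. Let $\mathcal V$ index all track variables. Define
$$
[\phi]_\alpha=\sum_n\vartheta(s/\ell_\alpha-n)\,\phi(x_{\alpha,n}/a_\alpha).
$$
The weights in this sum add up to one when $s\in[0,N]$. Set
$$
Y=[\Gamma]_{\rm c},\qquad Z=\sum_ka_k^2[\Gamma]_k,\qquad U_j=[\Gamma(\cdot/\lambda_j)]_j,
$$
$$
B_{\rm c}=Y\Big(\Gamma(Z)[\bar\chi]_{\rm c}+\sum_jb_j^2[\bar\chi]_j\Big),\qquad B_{\rm key}=\sum_jb_j^2\,U_j\,[\bar\chi]_{k(j)} .
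$$
In an unlocked design, take $U_j=1$ and omit the sum over $j$ in $B_{\rm c}$. The objective is
$$
f(s,x)=\int_0^s\big(1-2Y(s',x)\big)\,ds'-\kappa(B_{\rm c}+B_{\rm key})-\sum_{(\alpha,n)\in\mathcal V}a_\alpha^2\,\Xi_{e_\alpha}(x_{\alpha,n}/a_\alpha).
$$

**Lemma 5.** *The gradients and Hessians of $B_{\rm c}$ and $B_{\rm key}$ have norm at most $C$. For $0<\kappa\le1$, we have $\|\nabla^2f\|\le C$, $\|\nabla f\|^2\le CN$ and $f(0)-\inf f\le CN$.*

*Proof of Lemma 5.* Fix a unit direction, with component $\dot x_\alpha$ on track $\alpha$. For $p\le2$, each $[\phi]_\alpha$ above has $p$-th directional derivative bounded by $C(1+\|\dot x_\alpha\|/a_\alpha)^p$. Since $\sum_\alpha a_\alpha^2\le3$,
$$
\sum_\alpha a_\alpha^2\Big(1+\frac{\|\dot x_\alpha\|}{a_\alpha}\Big)^2\le C,\qquad\sum_jb_j^2\Big(1+\frac{\|\dot x_j\|}{b_j}+\frac{\|\dot x_{k(j)}\|}{a_{k(j)}}\Big)^2\le C .
$$
The first inequality bounds the factors of $B_{\rm c}$ and their first two derivatives. The second does the same for $B_{\rm key}$.

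The integral in $f$ has a bounded diagonal Hessian in $x$, and its row indexed by $s$ is $-2\nabla Y$. The last sum also has a bounded diagonal Hessian. The squared gradient norms of both are at most $C\sum_\alpha a_\alpha^2(N/\ell_\alpha+2)\le CN$.

Since $Y=1$ for $s\le1/4$ and $Y=0$ for $s\ge N+1$, the integral is at least $-(N+1)$. The last sum is at most $\sum_\alpha2a_\alpha^2e_\alpha(N/\ell_\alpha+2)\le CN$, because $e_\alpha\le\min\{\ell_\alpha,N\}$. Finally, $0\le B_{\rm c}+B_{\rm key}\le C$ and $f(0)\le0$. ∎

Fix a universal $\kappa\in(0,1]$ with $\kappa|\partial_s(B_{\rm c}+B_{\rm key})|\le1/4$. Call a variable *low* if $x_{\alpha,n}\le a_\alpha e_\alpha$. Let $\nabla_{\rm low}f$ collect the partial derivatives in the low variables.

**Lemma 6.** *All entries of $\nabla_xf$ are nonpositive. If $x_{{\rm c},N}\le1/4$, then $|\partial_sf|\ge1/4$ or $\|\nabla_{\rm low}f\|\ge\kappa/23$.*

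*Proof of Lemma 6.* Every factor of $B_{\rm c}$ and $B_{\rm key}$ is nonnegative and nondecreasing in $x$. Each $\Xi_e$ is nondecreasing, and $Y$ does not depend on $x$ for $s\le0$. So each term of $f$ is nonincreasing in $x$.

Suppose that $|\partial_sf|<1/4$. Then $1/4<Y<3/4$. Since $\Gamma(x_{{\rm c},n})=0$ for $n\ge N$, this forces $0<s<N$. Let $\beta_\alpha$ be the total weight $\vartheta(s/\ell_\alpha-n)$ of the low variables of track $\alpha$. Then
$$
\beta_{\rm c}\ge1-Y,\qquad\beta_j\ge1-U_j,\qquad\beta_k\ge1-[\Gamma]_k .
$$
Define numbers $c_\alpha\in[0,1]$ by
$$
c_{\rm c}=Y\Gamma(Z),\qquad c_j=Y,\qquad c_k=a_k^{-2}\sum_{j\in I_k}b_j^2U_j .
$$
From $\chi'+\Xi_e'\ge1$, every low variable satisfies $-\partial f/\partial x_{\alpha,n}\ge\kappa a_\alpha c_\alpha\vartheta(s/\ell_\alpha-n)$. At most two weights per track are nonzero. So for any family of tracks with $\sum a_\alpha^2=1$,
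$$
\frac{\sqrt2}{\kappa}\|\nabla_{\rm low}f\|\ge\Big(\sum a_\alpha^2c_\alpha^2\beta_\alpha^2\Big)^{1/2}\ge\sum a_\alpha^2c_\alpha\beta_\alpha .
$$
Put $\bar U=\sum_jb_j^2U_j$. There are three cases.

- If $Z\ge1/2$, the clock track gives at least $Y(1-Y)\ge1/16$.
- If $\bar U\le3/4$, the design is locked, and the lock tracks give at least $Y(1-\bar U)\ge1/16$.
- Otherwise the key tracks give at least $\bar U-Z\ge1/4$.

Since $16\sqrt2<23$, the claim follows. ∎

**The local losses.** Let $\psi_{\rm c}=-\kappa B_{\rm c}$. For a holder $j$, with $k=k(j)$, let
$$
\psi_j=-\kappa\frac{b_j^2\varrho_j}{a_k}\,U_j\sum_n\vartheta(s/\ell_k-n)\,\chi(x_{k,n}/\varrho_j).
$$
Locally, $\psi_j$ is a sum of at most four products, and every argument in them is divided by a number at least $\varrho_j$. By (10),
$$
\|\nabla\psi_j\|\le C\frac{b_j^2}{a_k}\le C,\qquad\|\nabla^2\psi_j\|\le C\frac{b_j^2}{a_k\varrho_j}\le CP_j . \tag{11}
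$$
Put $\Phi=f-\psi_{\rm c}-\sum_j\psi_j$. The sample loss of client $i$ is
$$
f_i(\cdot,\xi)=\Phi+\mathbf 1[i\in\mathcal G_{\rm c}]\frac{\psi_{\rm c}}{P_{\rm c}}+\sum_j\mathbf 1[i\in\mathcal G_j]\frac{\xi}{q_j}\frac{\psi_j}{P_j},\qquad q_j=\min\Big\{1,\frac{\epsilon\,b_j^4}{\sigma_l^2a_{k(j)}^2P_j^2}\Big\}.
$$
Here $\xi\sim\mathrm{Bernoulli}(q_j)$ for $i\in\mathcal G_j$, and $q_j=1$ if $\sigma_l=0$. The expected losses $f_i$ average to $f$. By (11) and Lemma 5, they satisfy $\|\nabla^2f_i\|\le C$ and $\|\nabla f_i-\nabla f\|\le Cm/r$.

**Hiding the variables.** Let $X\in\mathbb R^{\mathcal V\times[D]}$, and let $(\pi_v)_{v\in\mathcal V}$ be independent and uniform on $[D]$. Define
$$
\rho(X)=R\,\chi\Big(\frac{\|X\|}R\Big)\frac X{\|X\|},\qquad x_v(X)=\rho(X)_{v,\pi_v},\qquad\Pi(X)=C_0\sqrt N\int_0^{\|X\|}\Gamma(z/R)\,dz .
$$
Set $\tilde f_i(s,X,\xi)=f_i(s,x(X),\xi)+\Pi(X)$, and define $\tilde f$ from $f$ in the same way. The instance has sample losses
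$$
F_i(w,\xi)=\frac{C_1\gamma^2}{L}\,\tilde f_i\Big(\frac{Lw}{C_1\gamma},\xi\Big),\qquad\gamma^2=\frac{\epsilon}{2C_1^2}.
$$
We describe points by their rescaled coordinates $(s,X)$.

**Lemma 7.** *There are universal $C_0,C_1$, and a radius $R$ independent of $D$ and $\pi$, for which the instance satisfies all hypotheses of Theorem 2 and its gradient bound. Moreover, $\|\nabla F\|^2\ge c\epsilon$ wherever $x_{{\rm c},N}(X)\le1/4$.*

*Proof of Lemma 7.* The map $\rho$ is the identity for $\|X\|\le R$ and has norm at most $2R$. Its first two derivatives have norms at most $C$ and $C/R$. Also $\|\nabla^2\Pi\|\le CC_0\sqrt N/R$.

For $\|X\|\ge R$, we have $\|\nabla\tilde f\|\ge C_0\sqrt N-C\sqrt N\ge1$ once $C_0$ is large. Now let $\|X\|<R$, $x_{{\rm c},N}\le1/4$ and $|\partial_sf|<1/4$. Place the unit vector $z=-\nabla_{\rm low}f/\|\nabla_{\rm low}f\|$ on the corresponding entries $(v,\pi_v)$. Its entries are nonnegative and low variables are at most $N$, so $\langle X,z\rangle\le N\sqrt{|\mathcal V|}$. Since $\Pi=0$ for $\|X\|\le R/4$, Lemma 6 gives, for large $R$,
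$$
\langle\nabla\tilde f,z\rangle\le-\frac\kappa{23}+\frac{4C_0N^{3/2}\sqrt{|\mathcal V|}}R\le-\frac\kappa{46}.
$$
Thus $\|\nabla F\|\ge\gamma\kappa/46$ whenever $x_{{\rm c},N}\le1/4$.

The gradients of the $f_i$ are bounded. So for large $R$ and a universal $C_1\ge2$, the chain rule gives the following before rescaling:

- each expected loss $\tilde f_i$ is $C_1$-smooth;
- the gap of $\tilde f$ and $\|\nabla\tilde f\|^2$ are at most $C_1N$;
- the heterogeneity is at most $C_1m/r$;
- the variance in $\mathcal G_j$ is at most $C_1^2\frac{1-q_j}{q_j}\,b_j^4/(a_{k(j)}P_j)^2$.

We have $N\le2LF^*/\epsilon$. After rescaling, the smoothness is $L$, the gap is at most $F^*$, the heterogeneity is at most $\sigma_g/\sqrt2$, and the variance is at most $\sigma_l^2$. Also $\|\nabla F\|^2\le LF^*/2$, whence $\|\nabla F_i\|^2\le LF^*+\sigma_g^2$. ∎

**What a query reveals.** Call an entry $x_{\alpha,n}$ *near* $s$ if $|s/\ell_\alpha-n|<1$. The *past* of a query consists of the earlier queries of its round and all rounds completed by the time its round began. A query *knows* the variables revealed in its past, together with the clock constants of index $n\le0$. A query with pointer $s$ *reveals* variables as follows.

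- **(R1)** If its client is in $\mathcal G_{\rm c}$ and it knows a near clock entry, it reveals all near lock variables.
- **(R2)** If in addition the keys with a known near variable have total weight $\sum a_k^2>1/4$, it reveals the near clock variables.
- **(R3)** If its client is in $\mathcal G_j$ and $\xi=1$, it reveals the near variables of key $k(j)$. In a locked design, this also requires that it know a near variable of lock $j$.

In the *ideal run*, each query receives the gradient of its sample loss with every variable that it neither knows nor reveals replaced by the constant zero.

**Lemma 8.** *Suppose that, for every $D$, the ideal run reveals $x_{{\rm c},N}$ by time $t$ with probability at most $1/2$. Then, for some $D$ and $\pi$, the output of the true run at time $t$ has $\mathbb E\|\nabla F(\hat w)\|^2\ge c\epsilon$.*

*Proof of Lemma 8.* Let $\delta_0$ be one quarter of the smallest of all $a_\alpha$ and $\varrho_j$. Call a query *clean* if $|x_v|<\delta_0$ for every variable $v$ that it does not know. In a neighborhood of a clean query, only near entries have nonzero weights, and the following hold.

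- $\Phi$ does not depend on unknown variables. They enter only through $\Gamma$ and $\Xi_e$, which vanish there, and through $\bar\chi(x/a_k)-(\varrho_j/a_k)\chi(x/\varrho_j)$, which equals $2$.
- If no near clock entry is known, then $Y=0$ and $\psi_{\rm c}=0$. Otherwise, the only unknown variables on which $\psi_{\rm c}$ can depend are near lock and clock variables. It does not depend on the latter if the weight condition in (R2) fails, because then $\Gamma(Z)=0$.
- The only unknown variables on which $\psi_j$ can depend are near variables of key $k(j)$. In a locked design, $\psi_j=0$ unless a near variable of lock $j$ is known.

So a clean query receives the same answer in the ideal and true runs.

Treat the output as a final query whose past is all rounds completed by time $t$. There are at most $1+\sum_it/\mathcal T_i$ relevant queries, indexed by client and position. Fix one of them, a variable $v$, the algorithm's random seed, all coins $\xi$, and all $\pi_{v'}$ with $v'\ne v$.

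Suppose that, for one value of $\pi_v$, the query occurs in the ideal run and does not know $v$. Then no answer in its past involves $\pi_v$. By induction along that past, the query is the same for every value of $\pi_v$. At most $4R^2/\delta_0^2$ entries of $\rho(X)$ have magnitude at least $\delta_0$. Hence $v$ makes this query unclean with probability at most $4R^2/(\delta_0^2D)$.

For large $D$, a union bound shows that all queries are clean with probability at least $3/4$, and then the two runs coincide. With probability at least $1/4$, the true output therefore has $|x_{{\rm c},N}|<1/4$. Apply Lemma 7 and average over $\pi$. ∎

*Proof of Theorem 2.* In the ideal run, let $\tau_n$ be the first time at which a query finishes and reveals a clock variable of index at least $n$. Put $\tau_n=0$ for $n\le0$.

For $1\le n\le N$, the query at time $\tau_n$ knows no clock entry of index at least $n$. By (R2), its pointer $s_n$ lies in $(n-1,n)$, and it knows near variables of keys of total weight above $1/4$.

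By Lemma 8, it suffices to give, for each term of (5), a design with $\Pr(\tau_N\le t)\le1/2$ when $t$ is a small constant times that term. We then use the design for the largest term.

*The term $Q_{\min}\mathcal T_1$.* Use an unlocked design with one key of length $m/r$, held by $\{1,\dots,r\}$. Let the other clients form the clock group. They know no key variable until a holder completes a round. So $\tau_1\ge Q_{\min}\mathcal T_1$.

*The two stochastic terms.* Assume $\sigma_l>0$. Use an unlocked design with all clients in the clock group and one holder per key:
$$
\mathcal G_0=\{1,\dots,r\},\qquad\mathcal G_k=\{2^{k-1}r+1,\dots,2^kr\}\quad(k\ge1,\ 2^kr\le m).
$$
For any amplitudes, the lengths $\ell_k=\max\{1,a_k/P_k\}$ satisfy (10).

Put $\theta_k=\mathcal T_{2^kr}$. We have $P_k\ge2^{k-1}r/m$. Clients with $2^kr\le i<2^{k+1}r$ have $\mathcal T_i\le\theta_k$, and clients with $i<r$ have $\mathcal T_i=\theta_0$. Hence
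$$
\bar{\mathcal T}\le C\sum_kP_k\theta_k,\qquad\mathcal S\le CG^{3/2},\quad\text{where }G=\sum_k(P_k^2\theta_k)^{2/3}. \tag{12}
$$

Let $N_k$ count the queries of $\mathcal G_k$ with $\xi=1$ that finish by time $t$. Then $\mathbb EN_k\le q_kmP_kt/\theta_k$. The variables revealed by one such query are near only pointers within $2\ell_k$ of its own. So they are near at most $\min\{N,6\ell_k\}$ of the $s_n$. Thus $\tau_N\le t$ implies
$$
\frac N4<\sum_ka_k^2N_k\min\{N,6\ell_k\}.
$$
By Markov's inequality,
$$
\Pr(\tau_N\le t)\le\frac{24\,\epsilon mt}{\sigma_l^2}\sum_k\frac{a_k^4}{P_k\theta_k}\min\Big\{1,\frac{\ell_k}N\Big\}. \tag{13}
$$

With $a_k^2\propto P_k\theta_k$, the sum in (13) is at most $1/\sum_kP_k\theta_k\le C/\bar{\mathcal T}$. This gives the third term of (5).

With $a_k^2=(P_k^2\theta_k)^{2/3}/G$, the sum is at most
$$
\frac1{NG^{3/2}}\sum_ka_kP_k\ell_k\le\frac1{NG^{3/2}}\sum_k(a_kP_k+a_k^2)\le\frac2{NG^{3/2}} .
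$$
By (12), this gives the first term of (5).

*The term $LF^*Q_{\min}\Lambda/\epsilon$.* If $N\Lambda<4\mathcal T_1$, the first design suffices, so assume otherwise. Take $d$ and a family of intervals attaining $\Lambda$.

If $d\ge2$, keep the half of the intervals that contain the fewest clients, and set $\mathcal G_j=\mathcal C_j$ on them. If $d=1$, there is a single level $j$, and we let $\mathcal G_j$ consist of $\lceil|\mathcal C_j|/2\rceil$ of its clients. All other clients form $\mathcal G_{\rm c}$, so $P_{\rm c}\ge1/3$. We now have $K\ge4^{d-1}/2$ intervals, each with $\sum_j(2^jP_j)^2\ge\Lambda^2/4$.

Delete the levels with $2^j<\Lambda/4$. Their weights $\omega_j$ sum to at most $\Lambda/4$. Delete also the levels with $|\mathcal C_j|<r/8$. The top level $j_1$ contains at least $r$ clients, so these weights sum to at most $2^{j_1+1}r/(8m)\le\omega_{j_1}/4\le\Lambda/4$.

The remaining sets $I_k$ therefore satisfy $\nu_k:=\sum_{j\in I_k}(2^jP_j)^2\ge\Lambda^2/8$, and $P_j\ge r/(16m)$ on them. Define a locked design by
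$$
b_j=\frac{2^jP_j}{\sqrt{K\nu_{k(j)}}},\qquad a_k=\frac1{\sqrt K},\qquad\lambda_j=\frac{2^{j+2}}\Lambda\in[1,N],\qquad\ell_k=\min_{j\in I_k}\lambda_j .
$$
For $j\in I_k$, we have $b_j\lambda_j\le K^{-1/2}2^{d-1}\ell_k\le\sqrt2\,\ell_k$. So (10) holds:
$$
\frac{b_j^2}{a_k\varrho_j}\le\frac{\sqrt2\,b_j}{a_k\lambda_j}=\frac{\sqrt2\,P_j\Lambda}{4\sqrt{\nu_k}}\le P_j .
$$

Consider the query at a finite time $\tau_n$. It knows a variable of some key $k$ near $s_n$. That variable was revealed by a client $i\in\mathcal G_j$, $j\in I_k$, at a pointer $s'$ with $|s_n-s'|<2\ell_k\le2\lambda_j$.

The query of client $i$ knew a variable of lock $j$ near $s'$. This was revealed by a clock client at a pointer $s''$ with $|s'-s''|<2\lambda_j$. That query in turn knew a clock entry of index $n'$ with $|s''-n'|<1$. Consequently,
$$
n-n'<2+4\lambda_j\le6\lambda_j .
$$
Since $i\notin\mathcal G_{\rm c}$, an entire round of client $i$ lies between the two queries of clock clients. Hence $\tau_{n'}<\tau_n$, so $n'<n$, and
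$$
\tau_n-\tau_{n'}\ge Q_{\min}2^j=\frac{Q_{\min}\Lambda\lambda_j}4\ge\frac{Q_{\min}\Lambda}{24}(n-n').
$$
Induction on $n$ gives $\tau_N\ge NQ_{\min}\Lambda/24$. This is the second term of (5). ∎

*Proof of Corollary 1.* Take $r=1$. With $\epsilon=C'\mathcal R(t)$ and $C'\ge1$, each of the first three terms of (5) is at most $t/C'$. For large $C'$, Theorem 1 gives error $\mathcal O(\mathcal R(t))$ by time $t$. Returning $w_0$ gives error at most $2LF^*$.

Conversely, take $\epsilon=\min\{LF^*,c'\mathcal R(t)\}$ with $c'\le1/3$. One summand of $\mathcal R(t)$ is at least $\mathcal R(t)/3$, so the corresponding term of (5) is at least $t/(3c')$. For small $c'$, Theorem 2 gives error at least $c\epsilon$ at time $t$. ∎

## Appendix D: Why the Aggregation Rule Must Change

Theorem 1 of Li et al. (2024) does not hold as stated for the original aggregation rule. Take two clients with exact gradients and
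$$
F_1(w)=\sqrt{1+w^2}+6w,\qquad F_2(w)=\sqrt{1+w^2}-6w .
$$
Let $(\mathcal T_1,\mathcal T_2)=(2,1)$, $Q_{\min}=1$ and $Q_{\max}=4$. Let the staleness factor be $1$, as in their proof. All their assumptions hold.

After the warm-up, Compass forms one group and assigns $2$ and $4$ local steps. With local learning rate $\eta_\ell$, every further global update increases $w$ by at least $\frac{\eta_\ell}2(24-12-6)=3\eta_\ell$. For $\eta_\ell=\Theta(T^{-1/2})$, the average of $|F'(w^{(t)})|^2$ over $T$ updates therefore tends to $1$, while the stated bound tends to $0$.

The failing step is the estimate of their term $P_3$, which replaces $\nabla F$ by $\nabla F_i$. The mechanism is the objective inconsistency identified by Wang et al. (2020).
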